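\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\po}{\rightarrow_{\mathsf{po}}}
\newcommand{\st}{\rightarrow_{\mathsf{st}}}
\newcommand{\src}{\rightarrow_{\mathsf{src}}}
\newcommand{\cf}{\rightarrow_{\mathsf{cf}}}
\newcommand{\hb}{\rightarrow_{\mathsf{hb}}}
\newcommand{\mem}[1]{\mathtt{mem}[#1]}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prog}{\mathcal{P}}

\begin{document}
\title{Checking Robustness against TSO\\ without Shadow Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bouajjani, Derevenetc, and Meyer reduced trace robustness against Total Store Ordering (TSO) to reachability under Sequential Consistency (SC). Their instrumentation attaches two auxiliary cells to every address and can have exponentially more states than the program. For programs with a given finite set of threads, we give a linear-size, sound and complete instrumentation with a constant number of auxiliary addresses in total. Data, address space, and store buffers may be unbounded.

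The instrumentation implements a monitor, an automaton that watches SC computations and sees only the current state and the current instructions. For programs that branch only at local instructions, with $n$ threads and $m$ addresses, we prove that the smallest exact monitor has $\min(n,m)+\log_2 m\pm O(\log^2 n)$ bits of memory. For such programs with fixed $n$ and a finite SC state graph $G$, robustness is decidable in time $O(m\cdot|G|)$.
\end{abstract}

\section{Introduction}

A program is robust against TSO if store buffers give it no new traces, so that it may be verified as if it ran under SC. The main theorem of Bouajjani, Derevenetc, and Meyer~\cite{BDM} says that robustness can itself be checked under SC. It holds iff none of a family of instrumented programs, each of linear size, reaches a goal state.

This linear bound concerns the code only. The instrumented programs have \emph{shadow memory}: for every address, one cell holds the latest buffered value and another holds happens-before information. With $m$ addresses and $d\ge2$ values, these are $\Theta(m\log d)$ additional bits. There are robust two-thread programs with $O(m)$ reachable SC states whose instrumentation has $2^{\Omega(m)}$ reachable states (Section~\ref{sec:complexity}). To our knowledge, all exact methods for trace robustness against TSO keep information for every address.

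We show that shadow memory can be removed. It suffices to remember one thread, \emph{one} address, and one of three statuses for each other thread. As in~\cite{BDM}, one thread, the attacker, delays stores, and the others help it to close a happens-before cycle. We execute the attacker's stores directly on memory and do not record them. Instead, we restrict the schedule. Each store of the attacker puts all helpers to sleep, and a helper wakes up only when another thread makes an access that is dependent with its own next access. On such schedules, the first helper that touches an address with a delayed store already proves non-robustness. We therefore need not detect the moment when the SC computation stops being a faithful simulation. Conversely, every non-robust program has a violation on such a schedule.

We draw three conclusions for programs with a given finite set of $n$ threads. The last two assume that programs branch only at local instructions.

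First, robustness reduces to SC reachability in a linear-size program with a constant number of auxiliary addresses and a constant number of auxiliary registers per thread (Theorem~\ref{thm:instr}). This holds for arbitrary data and address domains and includes locked instructions.

Second, we determine how much memory a monitor needs if it sees the current state and instructions but not the rest of the code. For $m$ addresses the answer is
\[
\min(n,m)+\log m\pm O(\log^2 n)
\]
bits (Theorem~\ref{thm:opt}; logarithms are binary). For fixed $n$, the auxiliary memory thus drops from $\Theta(m\log d)$ to $\log m+O(1)$ bits, and no such monitor does better. The lower bound is about monitors, not about arbitrary algorithms.

Third, we bound the cost of robustness in terms of the SC state graph $G$ of the \emph{original} program, when $G$ is finite (Theorem~\ref{thm:time}). For fixed $n$ the time is $O(m\cdot|G|)$. If no instruction jumps to its own label, the time is polynomial in $|G|$ even when $n$ is part of the input.

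Our construction addresses threads by name. It does not replace that of~\cite{BDM} for parameterized programs, where all thread counts are checked at once.

\paragraph{Related work:}
Traces and their acyclicity criterion are due to Shasha and Snir~\cite{SS}. The idea of detecting violations by monitoring SC computations is due to Burckhardt and Musuvathi~\cite{BM}, whose monitor keeps vector clocks for every location; see also Burnim et al.~\cite{BSS}. Bouajjani, Meyer, and M\"ohlmann~\cite{BMM} proved PSPACE-completeness and \emph{locality}, the fact that one delaying thread suffices. The closest work is~\cite{BDM}, from which we take attackers, helpers, and the shape of minimal violations.

Derevenetc, Meyer, and Schweizer~\cite{DMS} remove the attacker's shadow cells in settings where a single delayed store suffices. That property fails for TSO, and their helpers still use a cell per address. Abdulla, Atig, and Ngo~\cite{AAN} need only two auxiliary variables, but they check persistence, which is incomparable with trace robustness. Owens' triangular race freedom~\cite{Owens} is strictly stronger than robustness. For release/acquire, Lahav and Margalit~\cite{LM} maintain Boolean matrices indexed by locations. The recent metatheorem of Conrado et al.~\cite{CSAP} gives PSPACE bounds for all prefix-closed KAT-definable models, using path decompositions that retain the last write to every location.

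Our scheduling rule is a variant of the sleep sets of partial-order reduction~\cite{God}. There they prune redundant computations, while here soundness depends on them. Lemma~\ref{lem:triggers} uses a halving argument of the kind known from register allocation~\cite{SU}. The lower bound uses the standard fooling set for disjointness~\cite{KN}.

\section{Parallel Programs}

\paragraph{Syntax.}
A program $\Prog$ has $n\ge2$ threads. A thread has finitely many registers, an initial label, and finitely many instructions $l\colon \mathit{inst};\ \mathtt{goto}\ l'$. Several instructions may share a label. Here $\mathit{inst}$ is one of:
\begin{itemize}
\item a \emph{load} $r\leftarrow\mem{e}$ or a \emph{store} $\mem{e}\leftarrow e'$;
\item a \emph{locked} instruction, which atomically reads an address into a register and writes back a value computed from the value read and the registers;
\item a \emph{fence} $\mathtt{mfence}$;
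\item a \emph{local} instruction: an assignment to a register, an assertion (which blocks if it fails), or $\mathtt{skip}$.
\end{itemize}
Expressions are total functions of the registers. Addresses and values come from arbitrary sets. Memory and registers are initially $0$.

Loads, stores, and locked instructions are \emph{accesses}. Loads and locked instructions \emph{read}; stores and locked instructions \emph{write}. Two accesses are \emph{dependent} if they have the same address and at least one of them writes.

We assume throughout that programs \emph{branch only at local instructions}: a label that carries a non-local instruction carries no other instruction. Putting a $\mathtt{skip}$ before every non-local instruction achieves this. It at most doubles the code and does not affect robustness, although it adds SC states. A thread at the label of an access is \emph{poised} on that access. The access is always enabled, and its kind and address stay the same until the thread moves.

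\paragraph{TSO Semantics.}
An \emph{event} is an executed instruction with its address and values. A \emph{run} of a thread is a finite sequence of events that its code can produce when reads return arbitrary values. A \emph{TSO computation} consists of one run per thread, defining the transitive program order $\po$, and a total order $<$ on all events such that:
\begin{description}
\item[(T1)] If $e\po f$ and $f<e$, then $e$ is a store and $f$ is a load or a local event. We call such a pair $(e,f)$ a \emph{delay}, and $e$ \emph{delayed}.
\item[(T2)] The \emph{candidates} of a read $r$ are the writes $w$ to its address with $w<r$ or $w\po r$. The read returns the value of its $<$-greatest candidate, called its \emph{source}, or $0$ if it has no candidate.
\end{description}
This is the memory-order form of TSO, which is equivalent to the machine with unbounded FIFO store buffers~\cite{OSS}. A store takes its place in $<$ when it leaves the buffer, and any other event when it is executed. We write computations as sequences in the order $<$. A load is \emph{early} if its source is $<$-greater than the load.

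\paragraph{SC Semantics.}
An \emph{SC computation} is a computation without delays. These are the paths from the initial state in the usual \emph{SC state graph}, whose nodes are the reachable valuations of program counters, registers, and memory.

\section{TSO Robustness}

The \emph{trace} of a computation consists of its events, the order $\po$, the store order $\st$ (the order $<$ on the writes to each address), and the relation $\src$ from sources to their reads. We write $r\cf w$ if $w\ne r$ writes the address of the read $r$, and $r$ either has no source or has one that is $\st$-before $w$. \emph{Happens-before}, $\hb$, is the union of these four relations.
\begin{quote}
\textbf{Given:} A program $\Prog$.\\
\textbf{Problem:} Is $\Prog$ \emph{robust}, that is, is the trace of every TSO computation also the trace of an SC computation?
\end{quote}

\begin{lemma}[\cite{SS}]\label{lem:ss}
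$\Prog$ is robust iff $\hb$ is acyclic in all its TSO computations.
\end{lemma}

Write $e\to f$ if $e\hb f$ and $e<f$. We need some elementary facts.

\begin{lemma}\label{lem:basic}
In every TSO computation:
\begin{enumerate}
\item[(a)] Every $\hb$-edge is a $\to$-edge or a delay. An edge between different threads joins dependent accesses.
\item[(b)] If $e<f$ are dependent and $e$ is not an early load, then $e\hb^+f$.
\item[(c)] Restriction to a set of events that is closed under $\po$-predecessors and sources gives a TSO computation with the restricted trace.
\item[(d)] Every total order containing $\to$ gives a TSO computation with the same trace and no new delays.
\end{enumerate}
\end{lemma}

The next lemma is essentially the witness theorem of~\cite{BDM}, which builds on~\cite{BMM}. Appendix~\ref{app:locality} proves both lemmas, with locked instructions included.

\begin{lemma}[Locality]\label{lem:locality}
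If $\Prog$ is not robust, it has a TSO computation with a thread $t$ and stores $d_1\po\cdots\po d_k$ of $t$, where $k\ge1$, such that:
\begin{description}
\item[(L1)] The last $k$ events are $d_1,\dots,d_k$, and no other store is delayed.
\item[(L2)] All other $\po$-successors of $d_1$ are loads or local events.
\item[(L3)] The $\po$-last event $\ell$ of $t$ is not a store. There is a path $\ell\to h_1\to\cdots\to h_q$ with $q\ge1$, where no $h_i$ belongs to $t$ and $h_q$ accesses the address of $d_1$.
\end{description}
\end{lemma}

\section{Attacks with Sleeping Helpers}

We define a nondeterministic automaton $\M$ that reads SC computations. It starts \emph{idle}. Once it is active, its state is a tuple $(t,x,W,Z)$. Thread $t$ is the \emph{attacker} and the other threads are \emph{helpers}. Address $x$ is the \emph{target}, $W$ is the set of \emph{awake} helpers, and $Z$ is a set of \emph{marked} addresses. Only the following steps are allowed.
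\begin{description}
\item[(M1)] While idle, $\M$ allows every step. On a store of a thread $t$ to an address $x$, it may enter $(t,x,\emptyset,\emptyset)$ and process this store by (M2).
\item[(M2)] The attacker may store to an address $z$. Then $W$ is emptied. If some helper is poised to write $z$, then $z$ is added to $Z$.
\item[(M3)] The attacker may execute a load or a local instruction, and a helper in $W$ may execute any instruction. If the step is an access to an unmarked address, it \emph{wakes} all other helpers that are poised on an access dependent with it: they are added to $W$.
\item[(M4)] When a helper accesses $x$ by (M3), $\M$ accepts.
\item[(M5)] After any step, $\M$ may remove helpers from $W$.
\end{description}
Rule (M5) is needed only in Section~\ref{sec:opt}.

Call a helper \emph{blocked} once (M2) has processed a store to an address that this helper is poised to write. A blocked helper is outside $W$ and is poised on a marked address, so it never moves again. Hence
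\begin{equation}\label{eq:blocked}
Z=\{z \mid \text{some blocked helper is poised on }z\}.
\end{equation}
Given the program state, $W$ and $Z$ are therefore determined by one \emph{status} per helper: awake, blocked, or asleep (neither of the two).

\begin{example}
Consider the core of Dekker's algorithm:
\[
t\colon\ \mem{x}\leftarrow1;\ r\leftarrow\mem{y}
\qquad\qquad
u\colon\ \mem{y}\leftarrow1;\ r'\leftarrow\mem{x}.
\]
Let $\M$ become active at the store of $t$. The load of $t$ wakes $u$, which runs until it accesses $x$, and $\M$ accepts. If we replace $y$ by $x$, the program is robust. Now the store of $t$ blocks $u$, and the load does not wake it. Under TSO, this load would read from the buffer if the store were delayed.
\end{example}

\begin{theorem}[Characterization of Robustness]\label{thm:char}
$\Prog$ is not robust iff $\M$ accepts some SC computation of $\Prog$. This holds with and without rule \textup{(M5)}.
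\end{theorem}

For the proof, let $\sigma$ be an interleaving of runs. A \emph{tail} of $\sigma$ is the set $D$ of all stores of one thread $t$ from some store on, provided that $t$ has no fence or locked event after that store. We again call the other threads helpers. An access is \emph{dirty} if a store of $D$ to its address precedes it in $\sigma$. Let $\sigma^D$ be the result of moving $D$ to the end of $\sigma$, keeping its order.

\begin{lemma}\label{lem:tail}
Suppose no helper access in $\sigma$ is dirty. Then $\sigma$ is an SC computation iff $\sigma^D$ is a TSO computation. The early loads of $\sigma^D$ are the dirty loads of $t$.
\end{lemma}
\begin{proof}
The order $\sigma^D$ satisfies (T1). We show that every read has the same source in both orders. A read that is not dirty has the same candidates in both, in the same order, and they all precede it. A dirty read is a load of $t$. In $\sigma^D$, its source is the last store $d\in D$ to its address that is $\po$-before it. The same holds in $\sigma$, because a helper's write to this address after $d$ would be dirty. \qed
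\end{proof}

\begin{proof}[of Theorem~\ref{thm:char}]
\textbf{Soundness.}
Take an accepting run of $\M$, possibly using (M5). The stores processed by (M2) form a tail, and the final access is dirty. Let $g$ be the \emph{first} dirty helper access and $\sigma$ the prefix before $g$. Let $D$ be the part of the tail in $\sigma$. By Lemma~\ref{lem:tail}, $\sigma^D$ is a TSO computation. We claim that in $\sigma^D$
\begin{equation}\label{eq:after}
d\hb^+f\quad\text{whenever $d\in D$ precedes the helper event $f$ in $\sigma$.}
\end{equation}
We use induction on the position of $f$. Since $d$ emptied $W$, the thread of $f$ was woken by an event $e$ between $d$ and $f$. We have $d\hb^+e$, by program order if $e$ is a load of the attacker and by induction otherwise. Let $f'$ be the access on which the thread was poised at that time. Then $f'=f$ or $f'\po f$, and $f'$ is dependent with $e$. As $f'$ is not dirty, neither is the earlier access $e$ to the same address. So $e$ is not an early load. Neither $e$ nor $f'$ is in $D$, so $e<f'$ in $\sigma^D$. Lemma~\ref{lem:basic}(b) gives $e\hb^+f'$, which proves~\eqref{eq:after}.

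Let $u$ be the thread of $g$, let $z$ be its address, and let $d\in D$ be a store to $z$. Suppose $u$ has no event between $d$ and $g$. Then $u$ was poised on $g$ all this time, and was woken by an access to $z$ after $d$. If $g$ writes, this is impossible because $d$ marked $z$. If $g$ is a load, the waking access is a helper's write to $z$, which is dirty and precedes $g$. This is impossible too. Hence $u$ has an event $f$ between $d$ and $g$.

Insert $g$ into $\sigma^D$ directly before the block $D$. If $g$ reads, let it return the value prescribed by (T2), and recompute the value it writes, if any. This is a legal last step of $u$, and no other read changes its source. We obtain a TSO computation with $g\st d$ or $g\cf d$. By~\eqref{eq:after}, it has the cycle $d\hb^+f\po g\hb d$. So $\Prog$ is not robust.

\medskip\noindent\textbf{Completeness.}
Take the computation of Lemma~\ref{lem:locality} and let $D=\{d_1,\dots,d_k\}$. Write $e\Rightarrow f$ if $e\po f$, or if $e\to f$ and $e,f\notin D$. This relation is acyclic. Indeed, only $\po$-edges touch $D$, so a cycle could be shortened to avoid $D$, and by (L1) all edges outside $D$ increase $<$.

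The \emph{level} of an event $e$ is the greatest $i$ with $d_i\Rightarrow^*e$, or $0$ if there is none. Levels do not decrease along $\Rightarrow$. For $i\ge1$, the store $d_i$ is the least element of level $i$, and by (L2) the other events of $t$ in this level are loads or local. Let $\pi$ list the levels in increasing order, each in an \emph{arbitrary} linear extension of $\Rightarrow$. Then $D$ is a tail of $\pi$. The order $\pi^D$ contains $\to$, so by Lemma~\ref{lem:basic}(d) it is a TSO computation with the original trace.

By (L3), $h_q$ has level $k$ and is dirty in $\pi$. Let $h$ be the first dirty helper access of $\pi$ and $\sigma$ the prefix before it. This prefix is closed under $\po$-predecessors. It is also closed under sources: by (L1), a source in another thread is outside $D$ and is thus a $\Rightarrow$-predecessor. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:tail}, $\sigma$ is an SC computation. Extend it by $h$, with its values adjusted to SC.

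Let $\M$ become active at a store $d_j$ in $\sigma$ with the address of $h$, and never use (M5). We must show that from then on, helpers are awake when they move. During a level $i\ge j$, after $d_i$, call an unexecuted event of this level \emph{ready} if all its $\Rightarrow$-predecessors have been executed. Directly after $d_i$ no helper event is ready, since only $\po$-edges leave $d_i$. For the later steps $e$ of the level that lie in $\sigma$, we claim:
\begin{quote}
$(*)$ If a helper event $g$ becomes ready through $e$, then $g$ and $e$ belong to the same thread, or $e$ wakes the thread of $g$.
\end{quote}
We have $e\Rightarrow g$. Suppose the threads differ. Then $e\to g$, the two accesses are dependent, and the thread of $g$ is poised on $g$. It remains to show that their address is unmarked. Otherwise $e$ is dirty. As it precedes $h$, it is then a load of $t$ whose source lies in $D$. By (L1), this source is $<$-greater than $g$, so $e\cf g$ fails. But only $\cf$-edges lead from a load to another thread. This proves $(*)$.

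By induction, the thread of every ready helper event is awake. Within a level, the next event of $\pi$ is always ready. So $\M$ follows $\sigma$ and accepts on $h$. \qed
\end{proof}

\section{Instrumentation}

The automaton $\M$ can be built into the program.

\begin{theorem}[From Robustness to SC Reachability]\label{thm:instr}
For every program $\Prog$ with a finite set of threads, one can construct a program $\widehat\Prog$ of size $O(|\Prog|)$ with the same threads such that $\Prog$ is robust iff $\widehat\Prog$ cannot set a goal flag under SC. It has a constant number of auxiliary addresses and a constant number of auxiliary registers per thread. Each of them holds an address of $\Prog$, a thread name, or one of a fixed finite set of constants.
\end{theorem}
\begin{proof}
Each thread keeps its status in a register. Auxiliary addresses hold the attacker (if any), the target, and the thread, kind, and address of the last step. There are four more, called $\mathit{turn}$, $\mathit{phase}$, $\mathit{marked}$, and $\mathit{goal}$.

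Arrange the threads in a ring. At each label of $\Prog$, a thread waits until $\mathit{turn}$ holds its name, acts, and then writes the name of its successor to $\mathit{turn}$. Waiting is a load followed by an assertion. Under SC, only one thread acts at a time.

In phase $0$, the thread either does nothing or executes one instruction of $\Prog$ that (M1)--(M3) allow. Permission depends only on the attacker and on the thread's own status. The thread sets attacker and target if it starts the attack, and sets $\mathit{goal}$ if (M4) applies. If the attack is under way, it publishes its step and sends the turn twice around the ring, in phases $1$ and $2$.

In phase $1$, a blocked helper that is poised on the published address raises $\mathit{marked}$. By~\eqref{eq:blocked}, this decides whether the address is in $Z$. In phase $2$, every helper other than the one that moved updates its status by (M2) or (M3). The thread that moved then clears $\mathit{marked}$ and returns to phase $0$.

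The access on which a thread is poised is given by its label and an address expression. So the added code has a constant number of instructions and copies of expressions per label and instruction of $\Prog$. Between visits to phase $0$, the program performs one joint step of $\Prog$ and $\M$ without (M5), and it can perform every such step. Theorem~\ref{thm:char} concludes the proof. \qed
\end{proof}

\section{Optimal Monitors}\label{sec:opt}

Fix $n$ threads, $m$ addresses, and a set of values containing $0$ and $1$. The \emph{view} of an SC state consists of the whole state and the instructions at the current labels. A \emph{monitor} is a nondeterministic automaton with finitely many states. For each step of an SC computation, it reads the executed event and the views before and after it. A monitor is \emph{exact} if, for every program with these threads, addresses, and values, it accepts some SC computation iff the program is not robust. Let $\mu(n,m)$ be the logarithm of the least number of states of an exact monitor.

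By Theorem~\ref{thm:char} and~\eqref{eq:blocked}, there is an exact monitor with $2+nm\,3^{n-1}$ states. We now find the right coefficient of $n$.

\begin{theorem}[Memory of Exact Monitors]\label{thm:opt}
For all $n,m\ge2$,
\[
-\log n-5\ \le\ \mu(n,m)-\bigl(\min(n,m)+\log m\bigr)\ \le\ O(\log^2 n).
\]
\end{theorem}

\subsection{Upper Bound}\label{sec:upper}

The completeness proof left the order within each level open. We choose it so that $W$ has a short description. Consider a linear extension of a finite partial order with a least element. The \emph{trigger} of any other element $g$ is the last listed element strictly below $g$. Note that $g$ covers its trigger. The \emph{width} of an order is the size of its largest antichain.

\begin{lemma}\label{lem:triggers}
A finite partial order with a least element and width at most $w$ has a linear extension in which, after every nonempty prefix, the minimal unlisted elements have at most $\lfloor\log w\rfloor+1$ distinct triggers.
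\end{lemma}
\begin{proof}
We use induction on the size. List the least element $a$ first, and let $U$ be the set of unlisted elements. For a minimal element $c$ of $U$, let $U_c$ consist of the elements of $U$ that are above or equal to $c$ and above no other minimal element of $U$. The sets $U_c$ are disjoint and downward closed in $U$, so elements of different sets are incomparable.

If $U$ has at least two minimal elements, we can thus choose $c$ such that $U_c$ has width at most $w/2$. Otherwise choose the only $c$, for which $U_c=U$. List $U_c$ by induction, remove it from $U$, and repeat. The removal creates no new minimal elements. Hence those of $U$ always have trigger $a$.

After a nonempty prefix of the block $U_c$, the minimal unlisted elements are of two kinds. Those in $U_c$ have the same triggers as in the listing of $U_c$ alone. The others are minimal elements of $U$ and have trigger $a$. In the first case above, this gives at most $(\lfloor\log(w/2)\rfloor+1)+1$ triggers. In the second case there are no others, and we get at most $\lfloor\log w\rfloor+1$. \qed
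\end{proof}

Let $\lambda=\lfloor\log n\rfloor+1$. For a set $Y$ of addresses, let $H(Y)$ be the set of helpers currently poised on an address in $Y$. Call $W$ \emph{simple} if $W=R\cup H(Y)$ with $|R|\le2\lambda$ and $|Y|\le\lambda$. Let $\M'$ be the restriction of $\M$ that must use (M5) to make $W$ simple after every step.

\begin{lemma}\label{lem:simple}
$\Prog$ is not robust iff $\M'$ accepts some SC computation of $\Prog$.
\end{lemma}
\begin{proof}
Soundness follows from Theorem~\ref{thm:char}. For completeness, we repeat the construction in its proof. Every level $i\ge1$ has least element $d_i$. It has width at most $n$, since the events of a thread form a chain. Order it by Lemma~\ref{lem:triggers}, so that the ready events always have at most $\lambda$ triggers.

After each step, let $Y$ contain the addresses of those triggers of ready events that are helper writes. Let $R$ contain the threads of ready helper events that are not in $H(Y)$. We keep $W=R\cup H(Y)$. This set contains the threads of all ready helper events, which is what the completeness proof needs. Two things remain to be checked.

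First, $W$ is simple. Clearly $|Y|\le\lambda$. Let $g$ be a ready helper event with trigger $e$, so that $e\Rightarrow g$. For a given $e$, at most one such $g$ lies in the thread of $e$. Every other one is dependent with $e$. If such a $g$ exists and $e$ writes, then $e$ is a helper write and the thread of $g$ is in $H(Y)$. If $e$ is a load, then $g$ writes the address of $e$. Helper writes to one address are totally ordered by $\Rightarrow$, so at most one of them is ready. Each trigger thus contributes at most two threads to $R$.

Second, the rules allow this choice of $W$. Directly after $d_i$ it is empty, as (M2) requires. For a later step $e$ in $\sigma$, we show that each member of the new $W$ was in the old $W$ or is woken by $e$. A helper that executes $e$ was in the old $W$, because $e$ was ready. For members of the new $R$, the claim now follows from $(*)$.

The only possible new trigger is $e$. So an address of the new $Y$ was in the old $Y$, or $e$ is a helper write to it. In the former case, a helper poised on it has just moved or was poised on it before, and so was in the old $W$. In the latter case, the address is unmarked because $e$ is not dirty. Then $e$ wakes all other helpers poised on it. \qed
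\end{proof}

An address in $Y$ matters for $W$ only if some helper is poised on it, and that helper can serve as its name. Given the view, a simple set is therefore described by $3\lambda$ entries, each a helper or a blank. The set $Z$ can be stored directly or, by~\eqref{eq:blocked}, as the set of blocked helpers. Thus $\M'$ is an exact monitor with at most
\[
2+n\cdot m\cdot 2^{\min(n,m)}\cdot n^{3\lambda}
\]
states. This proves the upper bound of Theorem~\ref{thm:opt}.

\subsection{Lower Bound}

Let $\kappa=\min(n,m)$, $k=\kappa-2$, and $p=\lfloor(m-k)/2\rfloor\ge1$. Choose addresses $z_1,\dots,z_k$ and two disjoint sets $X,Y$ of $p$ further addresses each. For $S,T\subseteq\{1,\dots,k\}$, $x,x'\in X$, and $y,y'\in Y$, define the program $\Prog(S,x,y\mid T,x',y')$:
\[
\begin{array}{lll}
t\colon & & \mem{x}\leftarrow0;\\
 & & \text{for }i=1,\dots,k\colon\quad \mem{z_i}\leftarrow0\text{ if }i\in S,\text{ otherwise }\mathtt{skip};\\
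 & c\colon & \mathtt{skip};\\
 & & \text{for }i=1,\dots,k\colon\quad r\leftarrow\mem{z_i};\ \mathtt{assert}\ r=0;\\
 & & \text{for }i\in T\colon\quad r\leftarrow\mem{z_i};\ \mathtt{assert}\ r=1;\\
 & & r\leftarrow\mem{y'}\\[1mm]
u\colon & & \mem{y}\leftarrow0;\ \mathtt{mfence};\ r'\leftarrow\mem{x'}\\[1mm]
v_i\colon & l\colon & \mem{z_i}\leftarrow1;\ \mathtt{goto}\ l\qquad(i=1,\dots,k).
\end{array}
\]
The loops and case distinctions in $t$ are unrolled into straight-line code, with labels numbered by position. Any remaining threads are empty.

\begin{lemma}\label{lem:gadget}
This program is not robust iff $S\cap T=\emptyset$, $x=x'$, and $y=y'$. Without the last load of $t$, it is always robust.
\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:char}. Assume the three conditions, and let $\M$ become active at the first store of $t$. Run $t$ through the tests for $0$. This wakes all $v_i$ with $i\notin S$. Let the $v_i$ with $i\in T$ store. Then $t$ passes its remaining tests, and its last load wakes $u$. Thread $u$ runs up to its access to $x$, and $\M$ accepts.

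Conversely, assume that $\M$ accepts. The first helper to wake is woken by a load of the attacker. So the attacker is $t$, the only thread in which a load follows a store without a fence in between. The target is not $z_i$, because the only helper that accesses $z_i$ would be blocked. Hence the target is $x$, and $u$ accesses it, so $x=x'$. Moreover, every $v_i$ with $i\in S$ becomes blocked, and $z_i$ stays $0$ after the store of $t$. Only the last load of $t$ can wake $u$. So this load is executed and $y=y'$. Then $t$ has passed all its tests, which gives $S\cap T=\emptyset$. \qed
\end{proof}

Take an exact monitor, and write $\overline S$ for the complement of $S$. For each of the $2^kp^2$ triples $(S,x,y)$, the program $\Prog(S,x,y\mid\overline S,x,y)$ is not robust. Fix one of its SC computations together with an accepting run on it. In this computation, $t$ reaches the label of its last load. Otherwise the same input would arise from the robust program without that load.

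Cut the computation directly after $t$ arrives at $c$. At the cut all $z_i$ are $0$, since $t$ later reads $0$ from them and only $1$ is written to them from then on. All other cells and all registers are $0$ as well. The SC state at the cut thus depends only on the number $j\in\{0,1,2,3\}$ of steps that $u$ has made.

Some $j$ occurs for at least a quarter of the triples. Among these, keep the triples with the most frequent $y$ if $j=0$, and those with the most frequent $x$ if $j\ge1$. At least $2^kp/4$ triples remain.

Suppose two of them, $(S_1,x_1,y_1)$ and $(S_2,x_2,y_2)$, have the same monitor state at the cut. If $S_1\ne S_2$, number them so that $S_1\not\subseteq S_2$. By Lemma~\ref{lem:gadget},
\[
\Prog^*=\Prog(S_1,x_1,y_1\mid\overline{S_2},x_2,y_2)
\]
is robust. Join the first computation up to its cut with the second from its cut on. The monitor accepts the result. We check that this result, including its views, comes from an SC computation of $\Prog^*$.

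The SC states at the two cuts agree. The first part shows the code of $t$ only up to $c$, and the second only from $c$ on. Both pieces of code agree with $\Prog^*$. The first part shows the load of $u$ only if $j\ge2$, and then $x_1=x_2$. The second part shows the store of $u$ only if $j=0$, and then $y_1=y_2$. So the monitor accepts a computation of a robust program, a contradiction.

The monitor therefore has at least $2^kp/4$ states. Since
\[
p\ \ge\ \frac{m-\kappa+1}{2}\ \ge\ \frac{m}{2\kappa}\ \ge\ \frac{m}{2n},
\]
we get $\mu(n,m)\ge\kappa+\log m-\log n-5$. This completes the proof of Theorem~\ref{thm:opt}.

\section{Complexity in the SC State Space}\label{sec:complexity}

Let $\Prog$ have a finite SC state graph $G$ with $N$ states, and let $|G|$ count states and transitions. We assume that $G$ is given with its events and poised accesses. Let $m\le|G|$ be the number of accessed addresses, which we take to be at least $1$. An address has a \emph{write-write race} if, in some reachable state, one thread is poised on a store to it and another is poised to write it. Let $\rho$ be the number of such addresses.

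\begin{theorem}[Cost of Checking Robustness]\label{thm:time}
For programs that branch only at local instructions and have a finite SC state graph, robustness is decidable in time
\[
m\cdot|G|\cdot2^{\min(n,\rho)}\cdot n^{O(\log n)}.
\]
For fixed $n$ this is $O(m\cdot|G|)$. If no instruction jumps to its own label, then for arbitrary $n$ the time is at most $m\cdot|G|\cdot N^{1+o(1)}$, and at most $m\cdot|G|\cdot N^{o(1)}$ if in addition there are no write-write races.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:simple}, it suffices to search the product of $G$ and $\M'$. Marked addresses have write-write races, and by~\eqref{eq:blocked} helpers are poised on them. So each SC state occurs with at most $2^{\min(n,\rho)}$ sets $Z$. There are $nm$ choices of attacker and target. There are at most $n^{3\lambda}$ simple sets before a step and as many after it. This gives the first bound.

Now assume that no instruction jumps to its own label. Whether a thread can make a first step does not depend on the other threads. Discard the threads that cannot; if fewer than two remain, the program is robust. Any subset of the remaining threads can make one step each, and different subsets lead to different program counters. Hence $2^n\le N$ and $n^{O(\log n)}=N^{o(1)}$. \qed
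\end{proof}

The instrumentation of~\cite{BDM} satisfies no polynomial bound of this kind, even for two threads. Let the first thread store to $x$. For each $i=1,\dots,k$, let it then either skip or execute $\mem{z_i}\leftarrow1;\ \mem{z_i}\leftarrow0$. Finally, let it load $y$. The second thread only stores to $y$.

This program has $O(k)$ SC states. It is robust by Theorem~\ref{thm:char}, since the second thread has no load and accesses no address that the first one writes. Instrument it as in~\cite{BDM} for the attack formed by the store to $x$ and the load of $y$. At that load, the shadow cell of each $z_i$ can independently be empty or hold a buffered $0$. So at least $2^k$ states are reachable, whereas Theorem~\ref{thm:time} decides robustness in time $O(k^2)$.

\begin{thebibliography}{99}
\bibitem{AAN} P.~A. Abdulla, M.~F. Atig, and T.-P. Ngo. The best of both worlds: Trading efficiency and optimality in fence insertion for TSO. In \emph{ESOP}, 2015.
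\bibitem{BDM} A.~Bouajjani, E.~Derevenetc, and R.~Meyer. Checking robustness against TSO. arXiv:1208.6152, 2012. Conference version in \emph{ESOP}, 2013.
\bibitem{BMM} A.~Bouajjani, R.~Meyer, and E.~M\"ohlmann. Deciding robustness against total store ordering. In \emph{ICALP}, 2011.
\bibitem{BM} S.~Burckhardt and M.~Musuvathi. Effective program verification for relaxed memory models. In \emph{CAV}, 2008.
\bibitem{BSS} J.~Burnim, K.~Sen, and C.~Stergiou. Sound and complete monitoring of sequential consistency for relaxed memory models. In \emph{TACAS}, 2011.
\bibitem{CSAP} G.~K. Conrado, S.~Spengler, M.~F. Atig, and A.~Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663, 2026.
\bibitem{DMS} E.~Derevenetc, R.~Meyer, and S.~Schweizer. Locality and singularity for store-atomic memory models. arXiv:1703.04603, 2017.
\bibitem{God} P.~Godefroid. \emph{Partial-Order Methods for the Verification of Concurrent Systems}. LNCS 1032, Springer, 1996.
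\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{LM} O.~Lahav and R.~Margalit. Robustness against release/acquire semantics. In \emph{PLDI}, 2019.
\bibitem{Owens} S.~Owens. Reasoning about the implementation of concurrency abstractions on x86-TSO. In \emph{ECOOP}, 2010.
\bibitem{OSS} S.~Owens, S.~Sarkar, and P.~Sewell. A better x86 memory model: x86-TSO. In \emph{TPHOLs}, 2009.
\bibitem{SU} R.~Sethi and J.~D. Ullman. The generation of optimal code for arithmetic expressions. \emph{J.~ACM}, 17(4), 1970.
\bibitem{SS} D.~Shasha and M.~Snir. Efficient and correct execution of parallel programs that share memory. \emph{ACM TOPLAS}, 10(2), 1988.
\end{thebibliography}

\appendix
\section{Minimal Violations and Locality}\label{app:locality}

\begin{proof}[of Lemma~\ref{lem:basic}]
(a) Store order increases $<$. A source precedes its read in $<$ or in $\po$. If $r\cf w$, then $w$ is not a candidate of $r$, and so $r<w$. The relations $\st$, $\src$, and $\cf$ join dependent accesses by definition.

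(b) If both events write, then $e\st f$. If $f$ is a load, then $e$ is one of its candidates, so $e$ is its source or is $\st$-before its source. If $e$ is a load, its source, if any, is $<$-before $e$ and hence before $f$. So $e\cf f$.

(c) The runs are replaced by prefixes, and every remaining read keeps its greatest candidate, if it has one.

(d) Program-order pairs that were not delays keep their order. So there are no new delays, and (T1) holds. The writes to each address keep their order. The source of a read $r$ remains a candidate, as it is a $\po$- or $\to$-predecessor of $r$. If $r\cf w$, then $w$ was not a candidate of $r$ and $r\to w$, so $w$ does not become one. Hence all sources are unchanged. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:locality}]
We follow the minimal-violation method of~\cite{BMM,BDM}. By Lemma~\ref{lem:ss}, some TSO computation has an $\hb$-cycle. Choose one with the fewest events and, among these, with the fewest delays. It has a delay by Lemma~\ref{lem:basic}(a).

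Every delay $(s,f)$ satisfies $f\to^+s$. Otherwise, some total order containing $\to$ puts $s$ before $f$, and Lemma~\ref{lem:basic}(d) gives the same trace with fewer delays. So every delay $(s,f)$ lies on an $\hb$-cycle whose $<$-least event is $f$ and whose $<$-greatest event is $s$.

Let $d_1$ be the $<$-least delayed store and $t$ its thread. Consider the events $\le d_1$ together with their $\po$-predecessors. By (T1), the members of this set that are $>d_1$ are stores. So all its reads are $<d_1$, and it is closed under sources. It contains the cycle of a delay of $d_1$. By Lemma~\ref{lem:basic}(c) and minimality, it contains all events. Thus every event $\ge d_1$ is a delayed store.

Let $u$ be a thread with a delayed store $s$, and let $\ell_u$ be its $\po$-last event. This event is not delayed, so $\ell_u<d_1\le s$, and $(s,\ell_u)$ is a delay. Hence $\ell_u$ is a load or a local event, and it is the $<$-least event of some cycle. Suppose two threads $u$ and $v$ have delays, with $\ell_u<\ell_v$. By Lemma~\ref{lem:basic}(c) we can delete $\ell_u$. The cycle whose least event is $\ell_v$ survives, contradicting minimality. So only $t$ has delays.

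The events $\ge d_1$ are therefore stores $d_1,\dots,d_k$ of $t$, and by (T1) they occur in program order. This is (L1). Every other $\po$-successor of $d_1$ is $<d_1$, so (T1) gives (L2).

For (L3), let $\ell=\ell_t$ and take a path $\ell\to^+d_1$. There are no delays among the events $<d_1$, so $\ell$ is the greatest of them that belongs to $t$. Hence the inner events of the path belong to other threads. There is at least one inner event: a direct edge would have to be $\ell\cf d_1$, but $d_1$ would then be a candidate of $\ell$, which excludes this edge. By Lemma~\ref{lem:basic}(a), the last inner event accesses the address of $d_1$. \qed
\end{proof}

\end{document}
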